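\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pt}{\widetilde{\Pr}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title{\bf Minimax Estimation of Safe Uncertainty Sets\\ for Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uncertainty sets that are unions of $m$ Euclidean balls estimated from $n$ independent samples. Such a set is called safe if robust feasibility over it implies feasibility with probability $1-\eps$ for every constraint that is concave in the uncertain parameter. For distributions on a unit ball of arbitrary dimension, we determine the smallest radius at which safety can be guaranteed, up to absolute constants and for all $m\ge2$, $n\ge1$ and $\eps\le1/4$. With $L=\ln(1/\eps)$, a small radius $r$ becomes attainable when $n$ reaches the order $L/(\eps r^2)$. From then on, the least possible value of $\ln m$ is of order $L/r+L^2/(r^2\ln(nr^2))$. Samples and constraints can therefore be exchanged for one another, and the most economical sets take exponentially many samples to learn. The optimal radius is attained by randomly weighted averages of the data. Geometrically, the result gives the optimal size of a dimension-free weak $\eps$-net learned from a sample.
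\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the approximation of \emph{chance constraints}
\begin{equation}\label{eq:chance}
\Pr\left(f(x,\bu)\le0\right)\ge1-\eps ,
\end{equation}
in which $x\in\R^\ell$ is a decision, $f:\R^\ell\times\R^d\to\R$ is a constraint function, and $\eps$ is the permitted probability of violation. The distribution $P$ of the random vector $\bu$ is accessible only through an i.i.d.\ sample $\bu_1,\dots,\bu_n$.

Constraints of this kind are usually replaced by conservative surrogates. Analytic surrogates \cite{NS} require prior information about $P$. Scenario approximations \cite{CG} do not, but the number of sampled constraints that they enforce grows with $\ell$. A third approach \cite{MGL,HHL,AB} estimates an \emph{uncertainty set} $\U$ and enforces
\begin{equation}\label{eq:robust}
f(x,u)\le0\quad\forall u\in\U .
\end{equation}
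The set is built without reference to $f$ or $\ell$, so it can be reused across problems.

Alexeenko and Bitar \cite{AB} take $\U$ to be a union of $m$ balls centered at sampled points, and calibrate the common radius so that $\U$ has the required probability mass. Their sample size is free of both $\ell$ and $d$. The constraint \eqref{eq:robust} splits into $m$ constraints, each of which can be checked by convex optimization when $f$ is concave in $u$. They close by asking for sample complexity results that account for the effect of $m$ on the volume of the learned set.

\subsection{Contribution and Related Work}

The purpose of the mass requirement is to make \eqref{eq:robust} imply \eqref{eq:chance}. We take this implication, for all $f$ concave in $u$, as the requirement itself, and call it \emph{safety}. It is known that a safe set may have very little mass \cite{BEN,BGK}. We ask how small the balls of a safe union can be, given $m$ and $n$, when the centers may be any function of the data.

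For distributions on the unit ball we answer this question up to absolute constants. With $L=\ln(1/\eps)$, the best radius that can be guaranteed in every dimension is of order
\begin{equation}\label{eq:law}
\min\left\{1,\ \frac{L}{\ln m}+\frac{L}{\sqrt{\ln m\cdot\ln\left(\frac1\eps+\frac{n}{\ln m}\right)}}+\sqrt{\frac{L}{\eps n}}\right\}.
\end{equation}
The main finding is the middle term. It couples the number of constraints to the number of samples, and it dominates throughout the range $\eps^{-1}\ln m\le n\le m$.

A union of balls is safe exactly when it meets every compact convex set of probability greater than $\eps$. Its centers thus form an approximate \emph{weak $\eps$-net} \cite{ABFK}. For a known distribution, dimension-free nets of this kind were introduced by Adiprasito, B\'ar\'any, Mustafa and Terpai \cite{ABMT}. Har-Peled and Robson \cite{HR} improved their size to $(1/\eps)^{O(1/r^2)}$ at radius $r$. Ivanov and Kadets \cite{IK} show that no dimension-free nets exist in Banach spaces of trivial type. If only halfspaces must be met, the optimal size is of order $1/(\eps r^2)$ \cite{AHMW}. Mustafa and Ray \cite{MR} construct exact weak nets from a random sample, with bounds that depend on $d$. We know of no earlier result that determines how the size of a weak net depends on the size of the sample.

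By \eqref{eq:law}, the exponent $1/r^2$ of \cite{HR} is optimal at the smallest feasible sample size, and it can be improved as soon as $\ln(nr^2)$ is large compared with $L$. It decreases to its limiting order $1/r$ only when $n$ is exponential in $1/r$. Our lower bound also applies at radius zero. For fixed $\eps$, a weak $\eps$-net in $\R^d$ learned from polynomially many samples needs $\exp(\Omega(d/\ln d))$ points in the worst case. Matou\v{s}ek's lower bound for a known distribution is $\exp(\Omega(\sqrt d))$ \cite{Mat}.

A separate literature minimizes volume subject to the mass requirement; see \cite{GSSV} for algorithms that compete with unions of balls. Section \ref{sec:compare} shows that this requirement rules out any dimension-free radius below one.

\subsection{Organization}

Section \ref{sec:est} defines safety and describes the estimators. Section \ref{sec:upper} states the main theorem and proves its upper bound. Section \ref{sec:lower} proves the lower bound and derives the tradeoff between $m$ and $n$. Section \ref{sec:conc} lists open questions.

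\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $B(y,r)$ for the closed ball with center $y$ and radius $r$, and $\Ball=B(0,1)$. The empirical distribution of the sample is $P_n$. For a function $h$ we put $Ph=\int h\,dP$, and $(\cdot)_+$ is the entrywise positive part. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $\eps\in(0,1/4]$, $m\ge2$, and
\[
L:=\ln\frac1\eps,\qquad H:=\ln m,\qquad
\Lambda:=\min\left\{H,\ \ln\left(\frac1\eps+\frac nH\right)\right\}.
\]

\section{Safe Uncertainty Set Estimation}\label{sec:est}

We first express safety as an intersection property. We then give two rules for placing the balls, and compare them with existing methods.

\subsection{Estimation via Weak Nets}

\begin{defn}[Safety]
A compact set $\U\subset\R^d$ is \emph{safe} for $P$ if every concave function $h:\R^d\to\R$ that is nonpositive on $\U$ satisfies $P(h\le0)\ge1-\eps$.
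\end{defn}

For convex $\U$, the next observation is essentially the value-at-risk characterization of \cite{BGK}.

\begin{lem}\label{lem:net}
A nonempty compact set $\U$ is safe if and only if it meets every compact convex set $K$ with $P(K)>\eps$.
\end{lem}

\begin{proof}
If $\U$ misses such a set $K$, then $h(u)=\dist(\U,K)-\dist(u,K)$ is concave, nonpositive on $\U$, and positive on $K$. Conversely, let $h$ be concave and nonpositive on $\U$, with $P(h>0)>\eps$. For large $k$, the compact convex set $\{h\ge1/k\}\cap B(0,k)$ has probability greater than $\eps$ and misses $\U$.
\end{proof}

An \emph{estimator} is a measurable, possibly randomized, map from the sample to centers $y_1,\dots,y_m\in\R^d$. It produces the uncertainty sets
\[
\U(r):=\bigcup_{j=1}^mB(y_j,r),\qquad r\ge0 .
\]
By Lemma \ref{lem:net}, the tuples of centers for which $\U(r)$ is safe form a closed set, so safety is an event.

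\begin{defn}[Minimax radius]
The \emph{minimax radius} $r^*(m,n,\eps)$ is the infimum of all $r$ with the following property. For every $d$, some estimator makes $\U(r)$ safe with probability at least $1/2$ under every distribution $P$ on $\Ball\subset\R^d$.
\end{defn}

Clearly $r^*\le1$, and $r^*$ is nonincreasing in $m$. For $d\ge\ln m$, the normalized volume $(\mathrm{vol}\,\U(r)/\mathrm{vol}\,\Ball)^{1/d}$ lies between $r$ and $er$, so the radius also measures volume.

The confidence level and the bounded support are normalizations. Supersets of safe sets are safe, so the union of $\lceil\log_2(1/\delta)\rceil$ independent repetitions has confidence $1-\delta$. If $P$ is unbounded, one can first use separate data to calibrate a single ball of mass at least $1-\eps/2$, as in \cite{AB}. One then projects the sample onto that ball and works with $\eps/2$ in place of $\eps$. All radii are multiplied by the radius of that ball.

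\subsection{Centers Compatible with Safety}

Both of our estimators draw the $m$ centers independently, given the sample.

\emph{Subsample averages.} Each center is the average of $k=\lfloor H/(2\ln(8/\eps))\rfloor$ data points, drawn uniformly with replacement. This is Maurey's empirical method \cite{Pis}. It turns out to be optimal when $\Lambda=O(L)$.

\emph{Logistic averages.} Let $\sigma(s)=1/(1+e^{-s})$. For $\omega=(t,\theta,b)\in\R\times\R^d\times\R$, define
\begin{equation}\label{eq:center}
\phi_\omega(u):=\theta^\top u-\frac t2\|u\|^2+b,\qquad
y(\omega):=\frac{\sum_{i=1}^n\sigma(\phi_\omega(\bu_i))\,\bu_i}{\sum_{i=1}^n\sigma(\phi_\omega(\bu_i))}.
\end{equation}
Set
\[
T:=\Lambda/40,\qquad\kappa:=\sqrt{H/\Lambda}\ge1 .
\]
Let $Q$ be the following law of $\omega$: draw $t$ uniformly from $[0,T]$, draw $\theta$ from $N(0,tI)$, and independently draw $b$ uniformly from $[-11\kappa T,11\kappa T]$. The centers are $y(\omega_1),\dots,y(\omega_m)$, with the $\omega_j$ drawn independently from $Q$. Computing them takes $O(mnd)$ operations and no optimization.

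We will use the bound
\begin{equation}\label{eq:lip}
\|y(\omega)-y(\omega')\|\le\sup_{u\in\Ball}|\phi_\omega(u)-\phi_{\omega'}(u)| .
\end{equation}
To see it, differentiate $y$ along the segment from $\omega$ to $\omega'$. The derivative is the covariance, under the weights in \eqref{eq:center}, of $u$ and $(\ln\sigma)'(\phi(u))\,(\phi_{\omega'}(u)-\phi_\omega(u))$. Since $|(\ln\sigma)'|\le1$ and $\|u\|\le1$, the Cauchy--Schwarz inequality gives \eqref{eq:lip}.

\subsection{Comparison to Mass-Based and Scenario Methods}\label{sec:compare}

The resulting robust constraints have the same form as those of \cite{AB}. For $f(x,u)=x^\top u-a$, for example, they read $x^\top y_j+r\|x\|\le a$ for $j=1,\dots,m$. There are two differences, and both are needed to obtain a radius below one.

First, $\U(r)$ is not required to have large mass. If $P$ is uniform on $\Ball$, then mass $1-\eps$ forces $r\ge((1-\eps)/m)^{1/d}$, which tends to one as $d\to\infty$.

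Second, the centers are not scenarios. Let $P$ be uniform on the unit sphere and let the $y_j$ be data points. For any $\eta>0$, the convex set $\{u\in\Ball: y_j^\top u\le\eta\ \forall j\}$ has mass tending to one as $d\to\infty$. It misses $\U(r)$ whenever $r<1-\eta$.

\section{Finite-Sample Statistical Guarantees}\label{sec:upper}

The following is our main result. It is equivalent to \eqref{eq:law}.

\begin{thm}\label{thm:main}
For all $m\ge2$, $n\ge1$ and $\eps\in(0,1/4]$,
\[
r^*(m,n,\eps)\asymp\min\left\{1,\ \frac{L}{\sqrt{\Lambda H}}+\sqrt{\frac{L}{\eps n}}\right\}.
\]
\end{thm}

No continuity of $P$ is assumed, and the constants do not depend on any parameter of the problem. The upper bound rests on the next two propositions, in which $P$ is any distribution on $\Ball\subset\R^d$. The proof is completed in Section \ref{sec:trade}.

\subsection{Logistic Averages}

\begin{prop}\label{prop:logistic}
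There is an absolute constant $C_0$ such that, if $\Lambda\ge C_0L$, then logistic averages make $\U(1440L/\sqrt{\Lambda H})$ safe with probability at least $1/2$.
\end{prop}

The proof drives $\omega$ by a Brownian motion, with an added drift that pushes the center toward a given convex set. While the center is far from the set, the points of the set gain weight exponentially fast. A potential that controls the total weight cannot increase, so the center must be close much of the time. The duration $T$ is limited by the sample size, and the energy $\kappa^2T$ of the drift is limited by the number of balls.

The weight process is a saturated and steered version of Eldan's stochastic localization \cite{Eld}, and the potential argument is in the spirit of continuous-time boosting \cite{Fre}. Gaussian reweighting yields a related square-root saving in Rothvoss's proof of Lovett's rank bound \cite{Rot}. The last step is a form of double sampling \cite{HW}.

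\begin{proof}
Put $\rho:=12L/(\kappa T)$, so that the stated radius is $3\rho$. We take $C_0$ large enough for the numerical inequalities below. In particular, $\rho\le1$, $e^T\ge2500/\eps$, and $n/H\ge e^\Lambda-1/\eps\ge e^\Lambda/2$.

\emph{Step 1: A condition on the sample.} For $\theta\in\R^d$, let
\[
\Delta(\theta):=\Big(\sup_{\|\zeta\|\le2\kappa T,\ |b|\le11\kappa T}(P-P_n)\,\sigma(\phi_{T,\theta+\zeta,b})\Big)_+ .
\]
The function $\sigma$ is $\frac14$-Lipschitz. Let $s_1,\dots,s_n$ be independent random signs. Symmetrization and contraction \cite[Lemmas 26.2 and 26.9]{SB} bound the expectation of the supremum by
\[
\frac1{2n}\,\E\sup_{\zeta,b}\sum_{i=1}^ns_i(\zeta^\top\bu_i+b)\le\frac{13\kappa T}{2\sqrt n}.
\]
Taking the positive part adds at most $\E|(P-P_n)\sigma(\phi_{T,\theta,0})|\le1/(2\sqrt n)$. Since $\kappa T=\sqrt{\Lambda H}/40$,
\[
\E\Delta(\theta)\le7\kappa T/\sqrt n\le\sqrt\Lambda\,e^{-\Lambda/2}\le e^{-5T}/4 .
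\]
By Fubini's theorem and Markov's inequality, with probability at least $3/4$ the sample satisfies
\begin{equation}\label{eq:sample}
\int\Delta(\theta)\,N(0,TI)(d\theta)\le e^{-5T}.
\end{equation}
Fix such a sample for the rest of the proof.

\emph{Step 2: Steering the center.} Let $K$ be any compact convex set with $P(K)>\eps$. Let $\nu=P(\cdot\mid K)$ and $\gamma=e^{-6T}/(3\kappa T)$. Consider the zonoid trimmed region \cite{KM}
\[
D:=\text{closure of }\Big\{\int u\,\xi(u)\,\nu(du):\ 0\le\xi\le1/\gamma,\ \int\xi\,d\nu=1\Big\}.
\]
It is nonempty, compact and convex. For every vector $v$,
\begin{equation}\label{eq:depth}
\nu\Big\{u:\ v^\top u<\min_{z\in D}v^\top z\Big\}<\gamma ,
\end{equation}
because otherwise the conditional mean of $\nu$ on this set would belong to $D$. Let $\Pi$ be the projection onto $D$, and define the Lipschitz vector field
\[
v(y):=\frac{\Pi y-y}{\max\{\rho,\dist(y,D)\}} .
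\]
It satisfies $\|v(y)\|\le1$ and
\begin{equation}\label{eq:margin}
v(y)^\top(z-y)\ge\rho\,\mathbf 1\{\dist(y,D)>\rho\}\qquad\forall z\in D .
\end{equation}

Let $W$ be a standard Brownian motion in $\R^d$. Starting from $\theta_0=0$ and $b_0=-5T$, solve
\[
d\theta_t=dW_t+(y_t+\kappa v_t)\,dt,\qquad
db_t=-y_t^\top(dW_t+\kappa v_t\,dt)-\tfrac12\|y_t\|^2dt
\]
on $[0,T]$, where $y_t=y(t,\theta_t,b_t)$ and $v_t=v(y_t)$. The coefficients are bounded, and they are Lipschitz by \eqref{eq:lip}, so there is a unique strong solution. The function $\phi_t:=\phi_{t,\theta_t,b_t}$ obeys
\begin{equation}\label{eq:dphi}
d\phi_t(u)=(u-y_t)^\top(dW_t+\kappa v_t\,dt)-\tfrac12\|u-y_t\|^2dt .
\end{equation}
Let $\psi(s)=\ln(1+e^s)$. Then $\psi'=\sigma$, $\psi''-\psi'=-\sigma^2$, and $\sigma(s)\le\psi(s)\le e^s$. It\^o's formula gives
\[
d\,P_n\psi(\phi_t)=P_n\big[\sigma(\phi_t)(u-y_t)\big]^\top(dW_t+\kappa v_t\,dt)
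-\tfrac12P_n\big[\sigma(\phi_t)^2\|u-y_t\|^2\big]dt .
\]
The first term vanishes by the definition of $y_t$. Hence, almost surely,
\[
P_n\sigma(\phi_T)\le P_n\psi(\phi_T)\le\psi(-5T)\le e^{-5T}.
\]

Define the event $E_1=\{\sup_{t\le T}|\int_0^ty_s^\top dW_s|\le4T\}$. The exponential martingale inequality gives $\Pr(E_1^c)\le2e^{-8T}$. On $E_1$,
\begin{equation}\label{eq:b}
\sup_{t\le T}|b_t|\le5T+4T+\kappa T+T/2\le11\kappa T-1 .
\end{equation}
Moreover, $\|\theta_T-W_T\|\le2\kappa T$ always. So on $E_1$ we have $P\sigma(\phi_T)\le e^{-5T}+\Delta(W_T)$. Let $X\sim\nu$ be independent of $W$. Since $\nu\le P/\eps$, condition \eqref{eq:sample} yields
\begin{equation}\label{eq:budget}
\E\big[\mathbf 1_{E_1}\,\sigma(\phi_T(X))\big]\le2e^{-5T}/\eps .
\end{equation}

\emph{Step 3: The center is often close to $D$.} By \eqref{eq:dphi}, $e^{\phi_T(X)}=e^{-5T}Ye^{S}$, where
\[
Y:=\exp\Big(\int_0^T(X-y_t)^\top dW_t-\frac12\int_0^T\|X-y_t\|^2dt\Big),\qquad
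S:=\kappa\int_0^Tv_t^\top(X-y_t)\,dt .
\]
Because $\|X-y_t\|\le2$, we have $\E Y=1$ and $\E Y^2\le e^{4T}$. The probability measure $\Pt(A):=\E[Y\mathbf 1_A]$ therefore satisfies
\begin{equation}\label{eq:cs}
\Pt(A)\le e^{2T}\sqrt{\Pr(A)} .
\end{equation}

Let $\tau$ be the total time in $[0,T]$ during which $\dist(y_t,D)>\rho$. Let $\tau'$ be the total time during which $v_t^\top X<\min_{z\in D}v_t^\top z$. By \eqref{eq:margin} and the bound $v_t^\top(X-y_t)\ge-2\ge\rho-3$,
\begin{equation}\label{eq:S}
S\ge\kappa\rho\tau-3\kappa\tau' .
\end{equation}
The process $v_t$ is independent of $X$ under $\Pr$, so \eqref{eq:depth} gives $\E[3\kappa\tau']\le3\kappa T\gamma=e^{-6T}$. Define
\[
E_2=\{3\kappa\tau'\le1\},\qquad E_3=\{Y\le\eps e^{5T}/100\},\qquad E_4=\{S<\ln(100/\eps)\}.
\]
By \eqref{eq:cs} and Markov's inequality,
\[
\Pt(E_1^c)\le\sqrt2\,e^{-2T},\qquad\Pt(E_2^c)\le e^{-T},\qquad
\Pt(E_3^c)\le\frac{100\,\E Y^2}{\eps e^{5T}}\le\frac{100e^{-T}}\eps .
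\]
Each of these is at most $1/25$. The function $\sigma$ is increasing, and $\sigma(s)\ge e^s/2$ for $s\le0$. On $E_3\setminus E_4$ it follows that
\[
\sigma(\phi_T(X))\ge\sigma\big(\ln(100Ye^{-5T}/\eps)\big)\ge50Ye^{-5T}/\eps .
\]
Comparison with \eqref{eq:budget} gives $\Pt((E_1\cap E_3)\setminus E_4)\le1/25$. Thus $F:=E_1\cap E_2\cap E_3\cap E_4$ has $\Pt(F)\ge1/2$, and \eqref{eq:cs} gives $\Pr(F)\ge e^{-4T}/4$. On $F$, inequality \eqref{eq:S} implies
\[
\tau\le\frac{1+\ln(100/\eps)}{\kappa\rho}\le\frac{6L}{\kappa\rho}=\frac T2 .
\]

\emph{Step 4: Removing the drift.} The drift $a_t=y_t+\kappa v_t$ of $\theta_t$ has norm at most $2\kappa$. Let
\[
Z=\exp\Big(-\int_0^Ta_t^\top dW_t-\frac12\int_0^T\|a_t\|^2dt\Big),\qquad{\Pr}'(A)=\E[Z\mathbf 1_A].
\]
By Girsanov's theorem, $\theta_t$ is a standard Brownian motion under ${\Pr}'$. Also $\E Z^{-1}\le e^{4\kappa^2T}$. The Cauchy--Schwarz inequality and $\kappa^2T=H/40$ give
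\[
{\Pr}'(F)\ge\frac{\Pr(F)^2}{\E Z^{-1}}\ge\frac{e^{-12\kappa^2T}}{16}=\frac{m^{-0.3}}{16}.
\]
Call a pair $(t,\theta)$ \emph{good} if $\dist(y(t,\theta,b'),D)\le\rho$ for some $b'$ with $|b'|\le11\kappa T-1$. On $F$, the pair $(t,\theta_t)$ is good for at least half of the times $t\in[0,T]$, by Step 3 and \eqref{eq:b}. So under $Q$, the pair $(t,\theta)$ is good with probability at least $m^{-0.3}/32$. Given a good pair, $b$ falls within $\rho$ of $b'$ with probability $\rho/(11\kappa T)$. By \eqref{eq:lip},
\begin{equation}\label{eq:beta}
Q\big(\dist(y(\omega),D)\le2\rho\big)\ge\beta:=\frac{\rho\,m^{-0.3}}{352\,\kappa T}.
\end{equation}

\emph{Step 5: All convex sets at once.} Let $N=\lceil64/(\gamma\rho^2)\rceil$. For a tuple $\mathbf z=(z_1,\dots,z_N)$, define
\[
q(\mathbf z):=Q\big(\dist(y(\omega),\conv\mathbf z)\le3\rho\big).
\]
Neither $q$ nor $N$ nor $\beta$ depends on $K$. We claim that
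\begin{equation}\label{eq:tuple}
\nu^N\{\mathbf z:\ q(\mathbf z)\ge\beta/2\}\ge1/2 .
\end{equation}
Let $z=\int u\,\xi\,d\nu$ be as in the definition of $D$, and let $\mathbf z\sim\nu^N$. Put $\bar\xi=\frac1N\sum_i\xi(z_i)$, and write $\frac1N\sum_i\xi(z_i)z_i=\bar\xi\hat z$ with $\hat z\in\conv\mathbf z$. Then $\|\hat z-z\|\le|1-\bar\xi|+\|\bar\xi\hat z-z\|$, and each term has second moment at most $1/(\gamma N)$. Hence $\E\dist(z,\conv\mathbf z)\le\rho/4$. By continuity this holds for all $z\in D$.

Each $\omega$ in the event \eqref{eq:beta} therefore has $\dist(y(\omega),\conv\mathbf z)>3\rho$ with probability at most $1/4$ over $\mathbf z$. By Fubini's theorem and Markov's inequality, with probability at least $1/2$ these $\omega$ account for at most half of the $Q$-measure of that event. This proves \eqref{eq:tuple}.

Now draw the centers, and independently draw $\mathbf z\sim P^N$. Let $A$ be the event that $q(\mathbf z)\ge\beta/2$ and $\U(3\rho)\cap\conv\mathbf z=\emptyset$. Conditioning on $\mathbf z$ gives $\Pr(A)\le e^{-m\beta/2}$. Next, condition on centers for which $\U(3\rho)$ is not safe. By Lemma \ref{lem:net}, this set misses some compact convex $K$ with $P(K)>\eps$. The tuple $\mathbf z$ lies in $K$ with probability at least $\eps^N$. By \eqref{eq:tuple} for this $K$, the event $A$ has conditional probability at least $\eps^N/2$. Therefore
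\[
\Pr\big(\U(3\rho)\text{ is not safe}\big)\le2\exp(NL-m\beta/2).
\]
Each of $L$, $\kappa T$ and $1/\rho$ is at most $H$, and $e^{6T}\le m^{0.15}$. Thus $NL\le CH^4m^{0.15}$ and $m\beta\ge c\,m^{0.7}/H^2$. Since $H\ge C_0$, the last probability is at most $1/4$. Adding the probability that \eqref{eq:sample} fails completes the proof.
\end{proof}

\subsection{Subsample Averages}

\begin{prop}\label{prop:maurey}
We have $r^*(m,n,\eps)\le C\big(\sqrt{L/H}+\sqrt{L/(\eps n)}\big)$.
\end{prop}

This follows from Maurey's method and the Gaussian perturbation argument behind PAC-Bayesian margin bounds \cite{McA}.

\begin{proof}
Let $\rho=C_1\sqrt{L/(\eps n)}$ for a large absolute constant $C_1$. Since $r^*\le1$, we may assume that $\rho\le1$ and $H\ge C_1L$. We first show that, with probability at least $3/4$, every unit vector $v$ and every $s\in[-1,1]$ satisfy
\begin{equation}\label{eq:half}
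P(v^\top u\ge s+2\rho)\ge\eps\quad\Longrightarrow\quad P_n(v^\top u>s)\ge\eps/8 .
\end{equation}

For $g\in\R^{d+1}$, let $A_g=\{u:g^\top(u,1)\ge0\}$. Call $g$ \emph{bad} if $P(A_g)\ge\eps/2$ and $P_n(A_g)<\eps/4$. By the Chernoff bound, a fixed $g$ is bad with probability at most $e^{-\eps n/16}$. Put $\eta^2=\rho^2/(4\ln(32/\eps))$. With probability at least $3/4$, the bad set has $N(0,\eta^2I)$-measure at most $4e^{-\eps n/16}$. Fix such a sample.

Given $(v,s)$ satisfying the premise of \eqref{eq:half}, let $w=(v,-s-\rho)$ and $g\sim N(w,\eta^2I)$. The density of $g$ relative to $N(0,\eta^2I)$ has second moment $e^{\|w\|^2/\eta^2}\le e^{5/\eta^2}$. So $g$ is bad with probability at most $2\exp(5/(2\eta^2)-\eps n/32)\le1/4$.

For $u\in\Ball$, each of the events $\pm(g-w)^\top(u,1)\ge\rho$ has probability at most $e^{-\rho^2/(4\eta^2)}=\eps/32$. By Markov's inequality, each of the bounds
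\[
P(A_g)\ge P(v^\top u\ge s+2\rho)-\eps/8,\qquad P_n(A_g)\le P_n(v^\top u>s)+\eps/8
\]
fails with probability at most $1/4$. Some $g$ thus satisfies both bounds and is not bad, which gives \eqref{eq:half}.

Let $D_n=\{\sum_i\lambda_i\bu_i:\ \sum_i\lambda_i=1,\ 0\le\lambda_i\le8/(\eps n)\}$. Under \eqref{eq:half}, every compact convex $K$ with $P(K)>\eps$ lies within distance $2\rho$ of $D_n$. Otherwise, some unit vector $v$ would satisfy $v^\top u\ge s+2\rho$ on $K$, with $s=\max_{z\in D_n}v^\top z$. At least $\eps n/8$ data points would then satisfy $v^\top\bu_i>s$, and their average would lie in $D_n$, a contradiction.

It remains to cover $D_n$. Let $z=\sum_i\lambda_i\bu_i\in D_n$. By Chebyshev's inequality, the average of $k$ data points drawn with probabilities $\lambda_i$ lies in $B(z,2/\sqrt k)$ with probability at least $3/4$. Under uniform drawing, this probability is at least $\frac34(\eps/8)^k\ge\beta:=3/(4\sqrt m)$. A maximal subset of $D_n$ with pairwise distances greater than $4/\sqrt k$ therefore has at most $1/\beta$ points. Each of them has a center within $2/\sqrt k$, except on an event of probability at most $e^{-m\beta}/\beta\le1/4$. Hence $\U(2\rho+6/\sqrt k)$ is safe with probability at least $1/2$. Finally, $k\asymp H/L$.
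\end{proof}

\section{Finite-Sample Lower Bounds}\label{sec:lower}

\subsection{A Bound in Each Dimension}

The next result applies to all estimators, regardless of their running time.

\begin{thm}\label{thm:lower}
There are absolute constants $c_0,C>0$ with the following property. Suppose that $d\ge CL$ and
\[
\ln m\le c_0\max\left\{\sqrt{Ld},\ \frac{Ld}{\ln(1/\eps+n/d)}\right\}.
\]
Then, for every estimator, there is a distribution on $\Ball\subset\R^d$ under which $\U(c_0\sqrt{L/d})$ is safe with probability at most $1/4$.
\end{thm}

The conclusion holds a fortiori for the finite set $\U(0)$. For fixed $\eps$, a safe set of synthetic scenarios thus needs $\exp(\Omega(d))$ points when $n=O(d)$, and $\exp(\Omega(d/\ln d))$ points when $n$ is polynomial in $d$.

As in \cite{Mat}, we avoid the centers near the origin with one halfspace and treat the distant centers separately. The first case below is essentially that argument. In the second case, the distant centers miss the convex hull of the atoms that the estimator has not seen.

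\begin{proof}
We work in $B(0,2\sqrt d)$ and rescale at the end. For $g\sim N(0,I_d)$ we have $\Pr(\|g\|>2\sqrt d)\le e^{-d/2}\le\eps/100$. To \emph{truncate} a point means to replace it by the origin if its norm exceeds $2\sqrt d$.

Define $a$ by $\Pr(N(0,1)\ge a)=3\eps/2$. Then $a\asymp\sqrt L$, because $a/\sqrt L$ is positive and continuous for $\eps\in(0,1/4]$ and tends to $\sqrt2$ as $\eps\to0$. Put $r=a/3$. After rescaling, this radius becomes $a/(6\sqrt d)\ge c_0\sqrt{L/d}$.

In each case we will choose a threshold $\tau$ with
\begin{equation}\label{eq:tau}
\tau^2\ge L,\qquad\tau^2H/d\le Cc_0L .
\end{equation}
Call a center \emph{near} if its norm is at most $\tau+2r$, and \emph{far} otherwise. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. By the sub-Gaussian maximal inequality, the expected maximum of $v^\top y_j$ over the near centers is at most $(\tau+2r)\sqrt{2H/d}$. By \eqref{eq:tau}, this is at most $a/3$ when $c_0$ is small. We can therefore select a unit vector $v$, as a function of the centers, such that the balls of radius $r$ around all near centers miss the halfspace $\{u:v^\top u\ge a\}$.

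\emph{Case 1: $H\le c_0\sqrt{Ld}$.} Let $P$ be the law of a truncated standard Gaussian vector. Take $\tau^2=2\ln(10m/\eps)\le C(H+L)$, so that \eqref{eq:tau} holds. The compact convex set
\[
K=\big\{u:\ \|u\|\le2\sqrt d,\ v^\top u\ge a,\ y_j^\top u\le\tau\|y_j\|\text{ for all far }y_j\big\}
\]
misses $\U(r)$. Its probability is at least $3\eps/2-\eps/100-me^{-\tau^2/2}>\eps$. So $\U(r)$ is never safe.

\emph{Case 2: $H\le c_0Ld/\ln(1/\eps+n/d)$.} Note that $H\le c_0d$. Put
\[
M=\lceil100(n+d)/\eps\rceil,\qquad\tau^2=4\ln(20M/d)\le C\ln(1/\eps+n/d),
\]
so that \eqref{eq:tau} holds again. Draw independent standard Gaussian vectors $g_1,\dots,g_M$, and let $P$ put mass $1/M$ on each of their truncations. Generate the sample by drawing $n$ independent uniform indices. Condition on these indices, the corresponding $g_i$, and the randomness of the estimator. The centers and $v$ are now fixed. The $M'\ge0.99M$ \emph{unseen} vectors $g_i$ remain independent and standard Gaussian. Let $J$ be their convex hull. We claim that every far center $y$ satisfies
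\begin{equation}\label{eq:far}
\Pr\big(\dist(y,J)\le r\big)\le2e^{-d/20}.
\end{equation}

Let $\xi\in\R^{M'}$ list the components of the unseen vectors along $y/\|y\|$. Let the columns of $G\in\R^{(d-1)\times M'}$ be their components orthogonal to $y$. Then $G$ and $\xi$ are independent and standard Gaussian. Write $\Sigma$ for the probability simplex in $\R^{M'}$. If $\dist(y,J)\le r$, then some $\lambda\in\Sigma$ has $\|G\lambda\|\le r$ and $\xi^\top\lambda\ge\|y\|-r$. Consequently,
\begin{equation}\label{eq:minmax}
\min_{\lambda\in\Sigma}\ \max_{\|z\|=1}\ \big(z^\top G\lambda-\xi^\top\lambda\big)<-\tau .
\end{equation}
We bound the probability of this event by Gordon's comparison inequality \cite{Gor}, in the form given in \cite{TOH}.

\begin{thm}[Gordon]\label{thm:gordon}
Let $S_1\subset\R^p$ and $S_2\subset\R^q$ be compact, and let $\chi$ be continuous on $S_1\times S_2$. Let $G\in\R^{q\times p}$, $g\in\R^q$ and $h\in\R^p$ have independent standard Gaussian entries. For every $s\in\R$,
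\begin{multline*}
\Pr\Big(\min_{\lambda\in S_1}\max_{z\in S_2}\big(z^\top G\lambda+\chi(\lambda,z)\big)<s\Big)\\
\le2\Pr\Big(\min_{\lambda\in S_1}\max_{z\in S_2}\big(\|\lambda\|\,g^\top z+\|z\|\,h^\top\lambda+\chi(\lambda,z)\big)\le s\Big).
\end{multline*}
\end{thm}

Apply Theorem \ref{thm:gordon} conditionally on $\xi$. The comparison variable is $\min_{\lambda\in\Sigma}(\|\lambda\|\|g\|-\zeta^\top\lambda)$, where $\zeta=\xi-h\sim N(0,2I)$. For $\lambda\in\Sigma$ we have $\zeta^\top\lambda\le\tau+\|\lambda\|\,\|(\zeta-\tau)_+\|$. Hence \eqref{eq:minmax} has probability at most $2\Pr(\|(\zeta-\tau)_+\|\ge\|g\|)$. Since $\Pr(\zeta_1>\tau+s)\le e^{-\tau^2/4}e^{-s^2/4}$ for $s\ge0$,
\[
\E\,e^{(\zeta_1-\tau)_+^2/8}\le1+e^{-\tau^2/4}\int_0^\infty\frac s4\,e^{-s^2/8}ds=1+\frac d{20M}.
\]
For $d\ge10$, it follows that
\[
\Pr\big(\|(\zeta-\tau)_+\|\ge\|g\|\big)\le\E\,e^{(\|(\zeta-\tau)_+\|^2-\|g\|^2)/8}
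\le e^{d/20}(5/4)^{-(d-1)/2}\le e^{-d/20}.
\]
This proves \eqref{eq:far}. Since $H\le c_0d$, a union bound shows that all far balls miss $J$ with probability at least $7/8$.

Let $K$ be the convex hull of those unseen $g_i$ with $\|g_i\|\le2\sqrt d$ and $v^\top g_i\ge a$. It is contained in $J$ and misses all near balls. The number of these $g_i$ is binomial with mean at least $1.47\eps M$, and $\eps M\ge100$. By Chebyshev's inequality, this number exceeds $\eps M$ with probability at least $7/8$, and then $P(K)>\eps$. So $\U(r)$ is unsafe with probability at least $3/4$, on average over $g_1,\dots,g_M$. The same bound then holds for some fixed realization of $P$.
\end{proof}

\subsection{A Bound for Any Number of Balls}

The remaining term of Theorem \ref{thm:main} comes from a coupon collector argument.

\begin{prop}\label{prop:coupon}
For every $m$, we have $r^*(m,n,\eps)\ge c\min\{1,\sqrt{L/(\eps n)}\}$.
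\end{prop}

\begin{proof}
Let $M=\lceil16\max\{n/L,1/\eps\}\rceil$ and $q=\lfloor\eps M\rfloor+1$. Let $P$ be uniform on $M$ independent uniformly random unit vectors in $\R^d$. Each atom is unseen with probability $(1-1/M)^n\ge e^{-2n/M}\ge\sqrt\eps\ge2\eps$. These events are negatively correlated, so the variance of the number of unseen atoms is at most its mean. By Chebyshev's inequality, at least $q$ atoms are unseen with probability at least $1-2/(\eps M)\ge7/8$.

On this event, let $z_1,\dots,z_q$ be the first $q$ unseen atoms, and put $w=q^{-1/2}\sum_iz_i$. Given the sampled indices, these atoms are independent of the centers. Let $d\to\infty$ with $m,n,\eps$ fixed. Then $\|w\|\to1$ and $w^\top z_i\to q^{-1/2}$ in probability. Also $w^\top y_j\to0$ in probability for all centers of norm at most $2$, uniformly over estimators. Balls of radius at most one around the other centers miss $\Ball$.

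So for large $d$, with probability at least $3/4$, the set $\U(1/(2\sqrt q))$ misses $\conv\{z_1,\dots,z_q\}$, whose probability exceeds $\eps$. The same holds for some fixed realization of $P$. Finally, $q\le C\max\{1,\eps n/L\}$.
\end{proof}

\subsection{Examining the Roles of $m$ and $n$}\label{sec:trade}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound, recall that $r^*\le1$. If $\Lambda\ge C_0L$, apply Proposition \ref{prop:logistic}. Otherwise $\sqrt{L/H}\le\sqrt{C_0}\,L/\sqrt{\Lambda H}$, and Proposition \ref{prop:maurey} suffices.

For the lower bound, suppose first that $H\ge L$, so that $\Lambda\ge L$. Take $d=\lceil C\Lambda H/L\rceil$ with $C$ large. Then $d\ge CH\ge CL$. If $\Lambda=H$, then $H\le c_0\sqrt{Ld}$. Otherwise $\ln(1/\eps+n/d)\le\Lambda$, so that $H\le c_0Ld/\ln(1/\eps+n/d)$. In either case Theorem \ref{thm:lower} gives $r^*\ge cL/\sqrt{\Lambda H}$. If $H<L$, the case just treated gives $r^*(m,n,\eps)\ge r^*(\lceil1/\eps\rceil,n,\eps)\ge c$. Combining these bounds with Proposition \ref{prop:coupon} finishes the proof.
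\end{proof}

Theorem \ref{thm:main} can be inverted to give the number of robust constraints needed for a prescribed radius.

\begin{cor}\label{cor:trade}
Let $m^*$ be the least $m\ge2$ with $r^*(m,n,\eps)\le r$. There are absolute constants $c,C>0$ such that the following holds for $0<r\le c$. If $n\le cL/(\eps r^2)$, then no such $m$ exists. If $n\ge CL/(\eps r^2)$, then
\[
\ln m^*\asymp\frac Lr+\frac{L^2}{r^2\ln(nr^2)} .
\]
\end{cor}

\begin{proof}
The first claim follows from Proposition \ref{prop:coupon}. For the second, put $s=\ln(nr^2)\ge L$, and write $H=\eta\max\{L/r,\ L^2/(r^2s)\}$.

If $\eta\ge1$, then $n/H\ge e^s/(\eta s)$. Hence $\ln(1/\eps+n/H)\ge\max\{1,s/2-\ln\eta\}\ge s/(2+2\ln\eta)$, and
\[
\Lambda H\ge\frac{\eta}{2+2\ln\eta}\cdot\frac{L^2}{r^2}.
\]
If $\eta\le1$, then $n/H\le se^s/\eta$. Hence $\ln(1/\eps+n/H)\le(2+\ln(1/\eta))s$, and
\[
\Lambda H\le\eta\,(2+\ln(1/\eta))\,\frac{L^2}{r^2}.
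\]
By Theorem \ref{thm:main}, we get $r^*\le r$ when $\eta$ exceeds a large absolute constant, and $r^*>r$ when $\eta$ is below a small one.
\end{proof}

For fixed $\eps$ and $r\to0$, Corollary \ref{cor:trade} gives the following orders.
\begin{center}
\begin{tabular}{ll}
\hline
Sample size $n$ & Order of $\ln m^*$\\
\hline
A large constant times $r^{-2}$ & $r^{-2}$\\
$r^{-p}$, for fixed $p>2$ & $r^{-2}/\ln(1/r)$\\
$\exp(r^{-p})$, for fixed $0<p<1$ & $r^{p-2}$\\
$\exp(1/r)$ or more & $r^{-1}$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conc}

We have determined how the smallest safe radius of a learned union of balls depends on the number of balls, the number of samples, and the violation probability. Weighted averages of the data attain this radius up to a constant factor in every dimension. Neither mass calibration nor centering at data points can guarantee any dimension-free radius below one. When the sample is smaller than the number of balls, the two resources trade off through the product $\ln m\cdot\ln(nr^2)$.

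The radius decays only logarithmically in $m$. Our lower bounds show that this is unavoidable for a set that must serve all concave constraints and all distributions. The constants in the upper bound are large, and we make no claim about practical performance. Finding the sharp constants is open, as is finding the corresponding tradeoff for other $p$-norms and for radius zero.

\end{document}
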